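\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\GA}{\mathrm{GA}}
\newcommand{\NPO}{\mathrm{NPO}}
\newcommand{\nf}{n_{\mathrm f}}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Divergence Speed of Negative Preference Optimization:\\ From Nearly Orthogonal Data to Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative Preference Optimization (NPO) is a widely used objective for unlearning in language models. Its stability is explained by a theorem of Zhang, Lin, Bai and Mei: in $t$ steps, gradient ascent (GA) moves the model a distance of order $t$, while NPO moves it a distance of order $\log t$. That theorem concerns full-batch binary logistic regression with linearly independent, nearly orthogonal inputs and no retain loss.

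We prove the separation for every log-linear autoregressive model and every finite dataset. GA diverges linearly unless it starts at a stationary point. NPO stays within distance $O(\log t)$, with or without a retain loss, for arbitrarily large bounded stepsizes, with momentum, and with adversarially chosen minibatches. With full batches and a small stepsize, NPO either converges or diverges at exactly the order $\log t$. We also give two-sided bounds valid at every step, and we establish the separation for smooth neural networks with a tangent margin.
\end{abstract}

\section{Introduction}

Machine unlearning asks for a cheap way to remove the effect of selected training examples from a trained model. The simplest method is gradient ascent (GA) on the prediction loss of those examples, and it quickly destroys the model. \citet{zhang2024} traced this collapse to the speed at which GA leaves the initial model. They proposed Negative Preference Optimization (NPO), which reduces the gradient of an example as its likelihood falls.

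Their main theorem \citep[Theorem 2]{zhang2024} makes the comparison precise for binary logistic regression. Let the rows of $X\in\R^{\nf\times d}$ be the inputs to be forgotten. Assume that $XX^\top$ is invertible, that the input norms are bounded above and below, that the initialization $\theta_0$ is bounded, and that
\begin{equation}\label{eq:orth}
\max_{i\ne j}|\ip{x_i}{x_j}|\le C_0/\nf
\end{equation}
for a small constant $C_0$. Then full-batch gradient descent with stepsize $\eta$, where $\eta\le1$ for NPO, satisfies
\begin{equation}\label{eq:rates}
\|\theta_t^{\GA}-\theta_0\|_{X^\top X}\asymp \eta t/\sqrt{\nf},\qquad
\|\theta_t^{\NPO}-\theta_0\|_{X^\top X}\asymp\sqrt{\nf}\,\log(1+\eta t/\nf).
\end{equation}

Condition \eqref{eq:orth} makes each example evolve almost as if it were alone. In practice, the examples are sequences with correlated features, they arrive in minibatches, and a retain loss pulls against them. These interactions change the dynamics: with just two correlated examples, NPO can drive the likelihood of one of them to \emph{one}. We show that the logarithmic bound nevertheless holds for all data.

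\paragraph{Contributions and outline.}
\begin{itemize}[leftmargin=*]
\item We show that the example-by-example behavior behind \eqref{eq:rates} fails for correlated inputs (Section~\ref{sec:prelim}).
\item We prove that GA is linear and NPO is at most logarithmic for all log-linear sequence models, with no assumption on the data (Section~\ref{sec:main}). The NPO bound is explicit and covers a retain loss, large stepsizes, momentum and arbitrary minibatches.
\item Under a margin condition we give two-sided bounds, and the upper bound has the optimal leading constant. We also obtain \eqref{eq:rates} with \eqref{eq:orth} replaced by bounds on the spectrum of $XX^\top$, and with $\eta\le1$ replaced by $\eta\le\nf$ (Section~\ref{sec:twosided}).
\item We extend the separation to smooth networks of any architecture that have a tangent margin (Section~\ref{sec:net}).
\end{itemize}

\subsection{Related work}

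The closest result is the theorem of \citet{zhang2024} stated above, and we know of no later divergence bound for NPO that removes its hypotheses. \citet{fan2024} study the role of the reference model in NPO. For direct preference optimization, \citet{xu2026} derive logarithmic growth from a one-dimensional equation for a single pair, and \citet{sasaki2026} reduce the linearized separable problem to logistic regression.

Logarithmic growth is well known for the logistic loss. It holds on separable data \citep{soudry2018}, on non-separable data with small steps \citep{ji2018}, and on separable data with large steps \citep{wu2023,wu2024}. On non-separable data, large steps can produce cycles \citep{meng2024}. For homogeneous networks, \citet{lyu2020} obtain growth rates once the data have been fitted. The NPO loss is different: it is nonconvex, it flattens at both ends, and it need not tend to zero even on separable data.

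Several of our tools have precedents. Our main lemma is inspired by the perceptron boundedness theorem \citep{block1970,amaldi2005}, which concerns updates that stop completely past a threshold. NPO updates never stop, and we construct a norm that measures their accumulated effect. The upper bound under a margin adapts the comparator arguments of \citet{ji2018} and \citet{wu2024}. Its tightness example uses the sequential-projection view of \citet{evron2023}. Our general lower bound combines the {\L}ojasiewicz trapping argument \citep{absil2005} with o-minimal geometry \citep{kurdyka1998}; \citet{kranz2025} use such tools to show that gradient flows either converge or escape to infinity. Margins in tangent space appear in \citet{ji2020}.

\section{Preliminaries on the Unlearning Dynamics}\label{sec:prelim}

\paragraph{Model.} The vocabulary has $V\ge2$ tokens. Given a context $\mathsf c$, the model outputs token $k$ with probability proportional to $\exp\psi_\theta(\mathsf c,k)$, where $\theta\in\R^d$. The model is \emph{log-linear} if every logit $\psi_\theta(\mathsf c,k)$ is affine in $\theta$. This includes logistic regression, last-layer fine-tuning of a language model, and the linearization of any network.

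An example $(x_i,y_i)$ has a response of length between $1$ and $H$. Let $p_{i,h}(k)$ be the probability of $k$ in the context $\mathsf c_{i,h}=(x_i,y_{i,<h})$. Write $p_{i,h}=p_{i,h}(y_{i,h})$, so that the likelihood of the response is $\pi_i(\theta)=\prod_hp_{i,h}$. The initial parameter $\theta_0$ also defines the reference model.

\paragraph{Losses.} The forget set $\mathcal D_{\rm FG}$ has $\nf\ge1$ examples and the retain set $\mathcal D_{\rm RT}$ has $\nr$. For $\beta>0$ and $\lambda\ge0$, GA and NPO minimize, respectively,
\[
\Loss_{\GA}=\frac1{\nf}\sum_{i\in\mathcal D_{\rm FG}}\log\pi_i,\qquad
f=\frac1{\nf}\sum_{i\in\mathcal D_{\rm FG}}\ell_i-\frac{\lambda}{\nr}\sum_{i\in\mathcal D_{\rm RT}}\log\pi_i,\qquad
\ell_i(\theta)=\frac2\beta\log\Big(1+\frac{\pi_i(\theta)^\beta}{\pi_i(\theta_0)^\beta}\Big).
\]
For plain NPO we have $\lambda=0$. In that case we discard the retain set and put $\nr=0$.

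\paragraph{Gaps and weights.} For each triple $e=(i,h,k)$ with $k\ne y_{i,h}$, define the \emph{gap}
\[
m_e(\theta)=\pm\big[\psi_\theta(\mathsf c_{i,h},k)-\psi_\theta(\mathsf c_{i,h},y_{i,h})\big],
\]
with sign $+$ on the forget set and $-$ on the retain set. Let $W_i=2\pi_i(\theta)^\beta/[\pi_i(\theta)^\beta+\pi_i(\theta_0)^\beta]$. Differentiation gives
\begin{equation}\label{eq:grad}
-\nabla f=\sum_ea_e\nabla m_e,\qquad
a_e=\begin{cases}W_i\,p_{i,h}(k)/\nf,& i\in\mathcal D_{\rm FG},\\ \lambda\,p_{i,h}(k)/\nr,& i\in\mathcal D_{\rm RT}.\end{cases}
\end{equation}
The same formula with $W_i=1$ and $\lambda=0$ gives $-\nabla\Loss_{\GA}$. In a log-linear model, $z_e:=\nabla m_e$ is constant. In binary logistic regression, example $i$ has the single gap $m_i=\ip{z_i}{\theta}$ with $z_i=(1-2y_i)x_i$, and $\pi_i=\sigma(-m_i)$ for the sigmoid $\sigma$.

\paragraph{Algorithms.} GA always means full-batch gradient descent on $\Loss_{\GA}$ with a constant stepsize $\eta$. For NPO we allow
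\begin{equation}\label{eq:alg}
\theta_{t+1}-\theta_t=\rho(\theta_t-\theta_{t-1})-(1-\rho)\eta_t\nabla\hat f_t(\theta_t),\qquad\theta_{-1}=\theta_0,
\end{equation}
with momentum $\rho\in[0,1)$ and stepsizes $0<\eta_t\le\bar\eta<\infty$. Here $\hat f_t$ is $f$ with each average taken over a nonempty minibatch, chosen in any way. Formula \eqref{eq:grad} holds for $\hat f_t$, with the batch sizes as denominators and $a_e=0$ outside the batches. We write $w_t=\theta_t-\theta_0$ and $\tau_t=\sum_{s<t}\eta_s$. Unmarked norms are Euclidean or spectral, and $\|w\|_{X^\top X}=\|Xw\|$.

\paragraph{Constants.} Fix $b\ge\max_e|m_e(\theta_0)|$. Let $\kappa=\beta$ if $\lambda=0$ and $\kappa=\min(\beta,1)$ otherwise. Put
\[
A=(2+\lambda)H,\quad Q=(Ve^b)^{\beta H},\quad M=H(2Qe^{\beta b}+\lambda Ve^b),\quad \mu=e^{-b}/2,\quad\nu=1+\beta H.
\]
Given a bound $B$ on the norms $\|\nabla m_e\|$, put $L=HB^2(4+2\lambda+\beta H/2)$.

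\subsection{Correlation can reverse forgetting}

Under \eqref{eq:orth}, \citet{zhang2024} show that every gap increases like $\beta^{-1}\log t$. This is false for general linearly independent inputs.

\begin{proposition}[NPO can reinforce a forget example]\label{prop:ex}
Let $0<\beta<\zeta<1$. Consider logistic regression with two forget examples whose vectors $z_1,z_2\in\R^2$ have unit norm and inner product $-\zeta$. Run full-batch NPO with $\lambda=\rho=0$ and any constant stepsize.
\begin{itemize}[leftmargin=*]
\item If the initial gaps are $(-b,0)$ with $8e^{-b}\le\zeta-\beta$, then $\pi_1(\theta_t)\to1$ and $\|w_t\|_{X^\top X}\sim\sqrt{1+\zeta^2}\,\beta^{-1}\log t$.
\item If the initial gaps are $(0,0)$, then both likelihoods tend to $0$ and $\|w_t\|_{X^\top X}\sim\sqrt2\,\beta^{-1}\log t$.
\end{itemize}
\end{proposition}

See Appendix~\ref{pf:ex} for the proof. A general analysis therefore cannot rely on monotone gaps or on a vanishing loss.

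\section{Divergence Speed on Arbitrary Data}\label{sec:main}

In this section the model is log-linear. Let $B=\max_e\|z_e\|$. We assume $B>0$, since otherwise no iterate moves. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\{z_e\}$, including $\{0\}$. Let $r$ be the rank of $\{z_e\}$, and define
\[
\delta=\min\{\operatorname{dist}(z_e,S):S\in\mathcal S,\ z_e\notin S\}\in(0,B],\qquad \eps=B\Big(\frac{\delta}{4B}\Big)^r.
\]
These numbers are positive for every dataset and depend only on the features.

\begin{theorem}[Divergence speed without assumptions on the data]\label{thm:main}
Consider any log-linear model, any finite forget and retain sets, any $\theta_0$, and any $\beta>0$, $\lambda\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{(GA is linear)} For every $\eta>0$, the limit $G=\lim_t\|\nabla\Loss_{\GA}(\theta_t)\|\le HB$ exists, and
\[
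\|\nabla\Loss_{\GA}(\theta_0)\|\,\eta t\le\|w_t^{\GA}\|\le G\eta t\quad\text{for all }t,\qquad \|w^{\GA}_t\|/(\eta t)\to G.
\]
\item \textbf{(NPO is at most logarithmic)} Every run of \eqref{eq:alg} satisfies, for all $t$,
\[
\|w_t^{\NPO}\|\le\frac1{\kappa\eps}\log(1+C\tau_t),\qquad C=2\kappa\eps BM\exp\Big(\frac{\kappa\bar\eta AB^2}{1-\rho}\Big).
\]
\item \textbf{(No slower divergence occurs)} With full batches, $\rho=0$ and a constant stepsize $\eta\le1/L$, either NPO converges to a stationary point of $f$, or $\|w_t^{\NPO}\|=\Theta(\log t)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{pf:main}. The coefficient of the logarithm in (ii) does not depend on the stepsizes, the momentum, the minibatches or the initialization. It follows that $t$ steps of NPO change the probability of any fixed response to any fixed prompt by a factor at most polynomial in $t$. In contrast, the proof of (i) shows that GA, unless it starts at a stationary point, makes the geometric mean of the forget likelihoods exponentially small.

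Both cases in (iii) occur. Proposition~\ref{prop:ex} gives divergence. For convergence, use one logistic example with $d=1$ as both the forget and the retain set, with $\lambda=1/2$. Then $\{f\le f(\theta_0)\}$ is bounded.

The difficulty in (ii) is that, on conflicting data, some weights $a_e$ remain of constant size forever. Expanding $\|w_{t+1}\|^2$ then yields only $O(\sqrt t)$. We construct a norm $N$ that, to first order, can increase in the direction $z_e$ only where $\ip{z_e}{w}\ge\eps N(w)$. At such points $a_e$ is exponentially small in $N(w)$.

\subsection{Two-sided bounds at every step}\label{sec:twosided}

The data have \emph{margin} $\gamma>0$ if some unit vector $u$ satisfies $\ip{z_e}{u}\ge\gamma$ for all $e$. Linear independence of the $z_e$ implies a margin, but a margin is also possible when $\nf>d$.

\begin{theorem}[Matching bounds]\label{thm:two}
Consider a log-linear model and let $\rho=0$.
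\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{(Data with a margin)} If the data have margin $\gamma$, every run of \eqref{eq:alg} satisfies, for all $t$,
\[
\frac{\gamma}{\nu B^2}\log(1+\nu B^2\mu\tau_t)\le\|w_t^{\NPO}\|\le\frac{2}{\kappa\gamma}\log(1+M\tau_t)+\frac{\bar\eta AB^2}{\gamma}+\sqrt{2/\kappa}.
\]
The factor $2$ in the leading term cannot be replaced by a smaller absolute constant.
\item \textbf{(Well-conditioned logistic regression)} Consider binary logistic regression with $\Lambda_1I\preceq XX^\top\preceq\Lambda_2I$, where $\Lambda_1>0$. Use full batches, $\lambda=0$ and a constant stepsize $\eta\le\nf$. Then \eqref{eq:rates} holds for all $t\ge1$, with constants that depend only on $(\Lambda_1,\Lambda_2,b,\beta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:two}. By Gershgorin's theorem, \eqref{eq:orth} with small $C_0$ and the bounds on the input norms imply the spectral condition in (ii). The spectral condition is much weaker. For independent $x_i\sim\mathcal N(0,I/d)$ it holds with high probability once $d\ge2\nf$, whereas \eqref{eq:orth} needs $d$ of order at least $\nf^2$. One feature of the theorem of \citet{zhang2024} is not retained: their two NPO bounds have the same coefficient in front of the logarithm. Proposition~\ref{prop:ex} shows that this is impossible under the hypotheses of (ii).

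\section{Divergence Speed of Neural Networks}\label{sec:net}

Now let the logits be arbitrary $C^2$ functions of $\theta$. Some hypothesis is needed. Take a single binary example whose gap is $m(\theta)=-\theta^{-a}$ for $\theta\ge\theta_0=1$, where $a>0$. Its weight stays between two positive constants, so NPO has $\theta_{t+1}-\theta_t\asymp\theta_t^{-1-a}$ and $\theta_t\asymp t^{1/(2+a)}$. A margin in tangent space excludes this behavior.

\begin{theorem}[Divergence speed for nonlinear models]\label{thm:net}
Let $\mathcal B$ be the closed ball of radius $R\in(0,\infty]$ about $\theta_0$. Suppose that for each $\theta\in\mathcal B$ there is a unit vector $u(\theta)$ such that, for all $e$,
\[
\|\nabla m_e(\theta)\|\le B,\qquad\|\nabla^2m_e(\theta)\|\le B^2,\qquad\ip{\nabla m_e(\theta)}{u(\theta)}\ge\gamma>0.
\]
Use full batches, $\rho=0$ and a constant stepsize $\eta\le1/L$. There are $C_1,C_2>0$, depending only on $(H,V,b,\beta,\lambda,B,\gamma)$, such that the following hold whenever $\theta_0,\dots,\theta_t\in\mathcal B$.
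\begin{itemize}[leftmargin=*]
\item \textbf{(GA is linear)} $\ C_1\nf^{-2}\eta t\le\|w_t\|\le C_2\eta t$.
\item \textbf{(The whole NPO path is logarithmic)}
\[
C_1\log(1+\eta t)\le\max_{s\le t}\|w_s\|\le\sum_{s<t}\|\theta_{s+1}-\theta_s\|\le C_2(\nf+\nr)\log(1+\eta t).
\]
\end{itemize}
\end{theorem}

Appendix~\ref{pf:net} gives the proof. The constants do not involve $R$ or $d$, and $u(\theta)$ may vary arbitrarily, so the network need not stay close to its linearization. With the other quantities fixed and $R$ large, GA leaves $\mathcal B$ after $\Theta(R)/\eta$ steps and NPO after $e^{\Theta(R)}/\eta$ steps.

The margin condition holds whenever the Gram matrix of the vectors $\nabla m_e(\theta)$ is uniformly positive definite on $\mathcal B$. This is the nonlinear counterpart of the invertibility of $XX^\top$. For an example with $R=\infty$, take the two-layer logit $J^{-1/2}\sum_{j\le J}s_j\varphi(\ip{\theta^{(j)}}{x})$ with fixed signs $s_j$, with $\varphi'\in[a,1]$ for some $a>0$, and with $\varphi''$ bounded. If the linear logistic model has margin $\gamma_0$ in direction $u$, then the network has margin $a\gamma_0$ in direction $(s_ju/\sqrt J)_j$ at every $\theta$.

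\section{Conclusion}

In log-linear models, the exponential gap between the divergence speeds of GA and NPO needs no assumption on the data. It persists in smooth networks with a tangent margin. These results concern stability only; Proposition~\ref{prop:ex} shows that a stable run can fail to forget. Our constant for arbitrary data is exponential in the rank, and we do not claim it is optimal. We have not treated adaptive optimizers such as Adam, or GA combined with a retain loss.

\appendix
\section{Proofs}

The following lemma collects the basic properties of the loss. It is proved in Appendix~\ref{pf:weights}.

\begin{lemma}[Weights and smoothness]\label{lem:weights}
Let $\Delta_e=m_e(\theta)-m_e(\theta_0)$. For every model, every $\theta$ and every choice of minibatches:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_ea_e\le A$, and $\sum_{e:\Delta_e\ge s}a_e\le Me^{-\kappa s}$ for all $s\in\R$.
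\item If $|\Delta_e|\le D$ for all gaps of a forget example $i$, then $W_i\sum_h(1-p_{i,h})\ge\mu e^{-\nu D}$. If this bound on $|\Delta_e|$ holds for all forget examples, then $\sum_ea_e\ge\mu e^{-\nu D}$.
\item If $\|\nabla m_e\|\le B$ and $\|\nabla^2m_e\|\le B^2$ at $\theta$ for all $e$, then the Hessians of $f$, $\Loss_{\GA}$ and each $\ell_i$ at $\theta$ have norm at most $L$.
\end{enumerate}
\end{lemma}

By (c), a full-batch gradient step with $\eta\le1/L$ inside a convex region where these bounds hold satisfies
\begin{equation}\label{eq:descent}
f(\theta_t)-f(\theta_{t+1})\ge\tfrac\eta2\|\nabla f(\theta_t)\|^2,
\end{equation}
and the same holds for $\Loss_{\GA}$. Also, for $x,y\ge0$ and $k>0$, the inequality $e^{2kx}-1\ge kxe^{kx}$ shows that
\begin{equation}\label{eq:lambert}
xe^{kx}\ge y\quad\Longrightarrow\quad x\ge\frac1{2k}\log(1+ky).
\end{equation}
We freely use the fact that $\log(1+cy)/\log(1+y)$ lies between $\min(c,1)$ and $\max(c,1)$ for $c,y>0$.

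\subsection{Proof of Proposition~\ref{prop:ex}}\label{pf:ex}

Consider a logistic example with initial gap $0$ and current gap $m\ge0$. Its likelihood ratio $2\sigma(-m)$ lies in $[e^{-m},2e^{-m}]$. Since $\min(1,x)\le2x/(1+x)\le2x$, we get
\begin{equation}\label{eq:onegap}
\tfrac12e^{-\beta m}\le W\sigma(m)\le2^{1+\beta}e^{-\beta m}.
\end{equation}
We also need the following consequence of the mean value theorem.

$(\ast)$ If a nonnegative sequence $m$ has increments between two positive constant multiples of $e^{-\beta m}$, then the increments of $e^{\beta m}$ lie between two positive constants.

In the proposition, $a_i=W_i\sigma(m_i)/2$, and one step adds $\eta(a_1-\zeta a_2)$ to $m_1$ and $\eta(a_2-\zeta a_1)$ to $m_2$. From $(0,0)$ the two gaps stay equal. By \eqref{eq:onegap} and $(\ast)$, both are $\beta^{-1}\log t+O(1)$.

Now start from $(-b,0)$, which lies in the region $\{m_2\ge0,\ m_1+\beta m_2\le-b\}$. In this region, $a_1\le e^{m_1}$ and \eqref{eq:onegap} give
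\[
a_1/a_2\le4e^{m_1+\beta m_2}\le(\zeta-\beta)/2.
\]
So $m_2$ increases by an amount in $[\eta a_2/2,\eta a_2]$, and $m_1+\beta m_2$ decreases by at least $(\zeta-\beta)\eta a_2/2$. The region is therefore invariant. By $(\ast)$, $m_2=\beta^{-1}\log t+O(1)$. Hence $\sum_ta_2=\infty$, so $m_1+\beta m_2\to-\infty$ and $a_1/a_2\to0$. The ratio of the increments of $m_1$ and $m_2$ tends to $-\zeta$, and so does $m_1/m_2$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We use two lemmas, proved in Appendices~\ref{pf:norm} and~\ref{pf:loj}.

\begin{lemma}[A norm adapted to the data]\label{lem:norm}
There is a norm $N\ge\|\cdot\|$ on $\R^d$ such that, at every $w\ne0$, $N$ has a subgradient $q$ with $\|q\|\le2$ and
\[
\ip{q}{z_e}>0\quad\Longrightarrow\quad\ip{z_e}{w}\ge\eps N(w)\qquad\text{for every }e.
\]
\end{lemma}

\begin{lemma}[Gradient inequalities near a level]\label{lem:loj}
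In a log-linear model, for every $v\in\R$ there are $c,\alpha,\bar s\in(0,1)$ with the following property. If $s=f(\theta)-v\in(0,\bar s)$, then $\|\nabla f(\theta)\|\ge cs$. If in addition $\|\theta\|_\infty\le c\log(1/s)$, then $\|\nabla f(\theta)\|\ge s^{1-\alpha}$.
\end{lemma}

\paragraph{Part (i).} The function $F=-\Loss_{\GA}$ is convex. Put $g_t=\nabla F(\theta_t)$, so that $w_{t+1}=w_t+\eta g_t$ and $\|g_t\|\le HB$. Monotonicity of $\nabla F$ gives $\ip{g_{t+1}}{g_t}\ge\|g_t\|^2$. Thus $\|g_t\|$ is nondecreasing, it has a limit $G$, and $\|w_t\|\le G\eta t$. Using convexity twice,
\[
\ip{g_t}{w_t}\ge F(\theta_t)-F(\theta_0)\ge\eta\sum_{s<t}\|g_s\|^2\ge\eta t\|g_0\|^2.
\]
Therefore $\|w_{t+1}\|^2-\|w_t\|^2\ge(2t+1)\eta^2\|g_0\|^2$, and summing gives $\|w_t\|\ge\eta t\|g_0\|$. The same argument started at time $s$ gives $\liminf_t\|w_t\|/(\eta t)\ge\|g_s\|$. Letting $s\to\infty$ proves the limit.

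\paragraph{Part (ii).} By Lemma~\ref{lem:weights}(a) and induction, $\|w_{t+1}-w_t\|\le\bar\eta AB$. Set $\tilde w_t=(w_t-\rho w_{t-1})/(1-\rho)$. Then $\tilde w_0=0$ and, with the minibatch weights evaluated at $\theta_t$,
\[
\tilde w_{t+1}-\tilde w_t=\eta_t\sum_ea_ez_e,\qquad\|\tilde w_{t+1}-w_t\|\le\frac{\bar\eta AB}{1-\rho}.
\]
Write $N_t=N(\tilde w_t)$. Suppose $\tilde w_{t+1}\neq0$, and let $q$ be the subgradient of Lemma~\ref{lem:norm} at this new point. Every $e$ with $\ip q{z_e}>0$ has
\[
\Delta_e=\ip{z_e}{w_t}\ge\eps N_{t+1}-\bar\eta AB^2/(1-\rho).
\]
Dropping the other terms and applying Lemma~\ref{lem:weights}(a), we obtain
\[
N_{t+1}-N_t\le\eta_t\sum_ea_e\ip q{z_e}\le2BM\eta_t\exp\Big(\frac{\kappa\bar\eta AB^2}{1-\rho}-\kappa\eps N_{t+1}\Big)=\frac{C\eta_t}{\kappa\eps}e^{-\kappa\eps N_{t+1}}.
\]
The final bound holds trivially if $\tilde w_{t+1}=0$. Since $e^{x'}-e^x\le e^{x'}(x'-x)$, it follows that $e^{\kappa\eps N_{t+1}}-e^{\kappa\eps N_t}\le C\eta_t$. Hence $\|\tilde w_t\|\le N_t\le(\kappa\eps)^{-1}\log(1+C\tau_t)$. Finally, $w_t=(1-\rho)\tilde w_t+\rho w_{t-1}$ is a convex combination of $\tilde w_0,\dots,\tilde w_t$, so it obeys the same bound.

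\paragraph{Part (iii).} By \eqref{eq:descent}, $f(\theta_t)$ decreases to some $v\ge0$ and $\nabla f(\theta_t)\to0$. Let $s_t=f(\theta_t)-v$. If some $s_t$ is zero, the iterates are stationary from then on. Otherwise, apply Lemma~\ref{lem:loj}. For large $t$ we have $s_{t+1}\le s_t-\eta c^2s_t^2/2$. Thus $1/s_{t+1}\ge1/s_t+\eta c^2/2$, and $s_t=O(1/t)$.

Whenever $s_t<\bar s$ and $\|\theta_t\|_\infty\le c\log(1/s_t)$, inequality \eqref{eq:descent} and the concavity of $s^\alpha$ give
\begin{equation}\label{eq:trap}
\|\theta_{t+1}-\theta_t\|\le\frac{2(s_t-s_{t+1})}{\|\nabla f(\theta_t)\|}\le2s_t^{\alpha-1}(s_t-s_{t+1})\le\frac2\alpha(s_t^\alpha-s_{t+1}^\alpha).
\end{equation}
Suppose some $T$ satisfies $s_T<\bar s$, $2s_T^\alpha\le\alpha$ and $\|\theta_T\|_\infty\le c\log(1/s_T)-1$. By induction, all later iterates stay within distance $1$ of $\theta_T$ and satisfy \eqref{eq:trap}. The path then has finite length and converges to a stationary point. If there is no such $T$, then for all large $t$,
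\[
\|\theta_t\|_\infty>c\log(1/s_t)-1\ge c\log t-O(1).
\]
Part (ii) supplies the matching upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}

We begin with an estimate used in both parts. Suppose the data have margin $\gamma$ in direction $u$, and that $\eta_s\|\sum_ea_ez_e\|^2\le E\sum_ea_e$ at every step. For $U\ge0$, let $v=(U+E/2)u/\gamma$. Expanding the square and integrating the tail bound of Lemma~\ref{lem:weights}(a) over $[U,\infty)$ gives
\[
\|w_{s+1}-v\|^2-\|w_s-v\|^2\le2\eta_s\sum_ea_e(\ip{z_e}{w_s}-U)\le2\eta_sMe^{-\kappa U}/\kappa.
\]
Summing over $s<t$ and using the triangle inequality,
\begin{equation}\label{eq:comp}
\|w_t\|\le\frac{2U+E}{\gamma}+\sqrt{2M\tau_te^{-\kappa U}/\kappa}.
\end{equation}

\paragraph{Part (i): the bounds.} For the upper bound, take $E=\bar\eta AB^2$ and $U=\kappa^{-1}\log(1+M\tau_t)$. For the lower bound, let $\alpha_t=\sum_{s<t}\eta_s\sum_ea_e(\theta_s)$ and $k=\nu B^2$. Then $\gamma\alpha_t\le\ip u{w_t}\le\|w_t\|\le B\alpha_t$. Lemma~\ref{lem:weights}(b) gives $\alpha_{s+1}-\alpha_s\ge\eta_s\mu e^{-k\alpha_s}$. By convexity, $e^{k\alpha_{s+1}}-e^{k\alpha_s}\ge k\mu\eta_s$, and summing proves the claim.

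\paragraph{Part (i): optimality.} Fix an even $J\ge4$ and put $\varphi_j=j\pi/J$. Use logistic regression in $\R^2$ with $\lambda=0$, $\theta_0=0$, unit stepsizes, and $z_j=(1,\cot\varphi_j)$ for $1\le j<J$. These data have margin $1$. Define
\[
P_j=(1,0)+\cos^j(\pi/J)\,(-\cos\varphi_j,\sin\varphi_j).
\]
Then $P_0=0$, and $P_j$ is the orthogonal projection of $P_{j-1}$ onto the line $\ip{z_j}{\cdot}=1$. Moreover,
\[
\ip{z_j}{P_{j-1}}=1-\cos^{j-1}(\pi/J)\frac{\sin(\pi/J)}{\sin\varphi_j}\in(0,1)\qquad(2\le j<J).
\]
Take $T$ steps on example $1$ alone, then $T$ steps on example $2$ alone, and so on. Let $U=\beta^{-1}\log T$. We claim that block $j$ ends at $UP_j+O(1)$ as $T\to\infty$. By induction, for large $T$ the block starts at $UP_{j-1}+O(1)$ with $0\le m_j\le U$. It moves parallel to $z_j$. By \eqref{eq:onegap} and $(\ast)$, it ends with $m_j=U+O(1)$, which proves the claim. At $t=(J-1)T$ we therefore have $\|w_t\|/\log t\to\|P_{J-1}\|/\beta$. Since $P_{J-1}\to(2,0)$ as $J\to\infty$, the factor $2$ is optimal.

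\paragraph{Part (ii).} Write $n=\nf$ and $\tau=\eta t/n$, and let $Z$ have rows $z_i$. The matrices $ZZ^\top$ and $XX^\top$ have the same spectrum. All displacements lie in the row space of $X$, where $\sqrt{\Lambda_1}\|w\|\le\|Xw\|\le\sqrt{\Lambda_2}\|w\|$. So it suffices to bound $\|w_t\|$.

For GA, the weights $\sigma(m_i)/n$ are always at most $1/n$, and initially at least $\mu/n$. Hence $\|\nabla\Loss_{\GA}(\theta_0)\|\ge\mu\sqrt{\Lambda_1/n}$ and $G\le\sqrt{\Lambda_2/n}$. Theorem~\ref{thm:main}(i) gives the claim.

For NPO, the direction $Z^\top(ZZ^\top)^{-1}\mathbf 1$ gives margin $\gamma=\sqrt{\Lambda_1/n}$. Since $a_i\le2/n$ and $\eta\le n$, we may take $E=2\Lambda_2$. With $U=\beta^{-1}\log(1+\tau)$, inequality \eqref{eq:comp} yields
\[
\|w_t\|\le\sqrt n\Big(\frac{2\beta^{-1}\log(1+\tau)+2\Lambda_2}{\sqrt{\Lambda_1}}+\sqrt{2M/\beta}\Big).
\]
This is the upper bound for $\tau\ge1$. For $\tau\le1$, summing the step lengths gives $\|w_t\|\le2\sqrt{\Lambda_2n}\,\tau$, which suffices.

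For the lower bound, write $w_t=Z^\top\alpha_t$ with $\alpha_{t,i}=\eta\sum_{s<t}a_i(\theta_s)$, and let $x=\|\alpha_t\|/\sqrt n$. The coordinates of $\alpha_s$ are nonnegative and nondecreasing in $s$. Thus $\frac1n\sum_i|\ip{z_i}{w_s}|\le\Lambda_2x$ for $s\le t$. Lemma~\ref{lem:weights}(b) and Jensen's inequality give $\sum_ia_i(\theta_s)\ge\mu e^{-\nu\Lambda_2x}$, so
\[
x\ge\frac1n\sum_i\alpha_{t,i}\ge\mu\tau e^{-\nu\Lambda_2x}.
\]
Now apply \eqref{eq:lambert} and $\|w_t\|\ge\sqrt{\Lambda_1n}\,x$. \qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{pf:net}

In this proof, $O(\cdot)$ hides only the parameters $(H,V,b,\beta,\lambda,B,\gamma)$.

\paragraph{GA.} On $\mathcal B$, the function $F=-\Loss_{\GA}$ is $HB$-Lipschitz, which gives the upper bound. By \eqref{eq:descent}, $F(\theta_s)\ge F(\theta_0)\ge\log(1+e^{-b})$. So at each step some forget example has $\sum_h(1-p_{i,h})\ge1-\pi_i\ge1-e^{-F}\ge\mu$. Pairing the gradient with $u(\theta_s)$ gives $\|\nabla F(\theta_s)\|\ge\gamma\mu/\nf$. Hence
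\[
HB\|w_t\|\ge F(\theta_t)-F(\theta_0)\ge\tfrac12\eta t(\gamma\mu/\nf)^2.
\]

\paragraph{NPO, lower bound.} Write $f_s=f(\theta_s)$, $g_s=\|\nabla f(\theta_s)\|$ and $S_s=\sum_ea_e(\theta_s)$. By \eqref{eq:grad} and \eqref{eq:descent},
\begin{equation}\label{eq:energy}
\gamma S_s\le g_s\le BS_s\le AB,\qquad\sum_{s<t}\eta g_s^2\le2(f_0-f_t)\le2f_0.
\end{equation}
Also $f_0\le\frac2\beta\log2+\lambda H(b+\log V)=O(1)$, and $f$ is $AB$-Lipschitz on $\mathcal B$. Let $D=\max_{s\le t}\|w_s\|$. Lemma~\ref{lem:weights}(b) and \eqref{eq:energy} give $\eta t\gamma^2\mu^2e^{-2\nu BD}\le2ABD$. The lower bound follows from \eqref{eq:lambert}.

\paragraph{NPO, upper bound.} The path length $\sum_{s<t}\eta g_s$ is at most $AB\eta t$, which suffices when $\eta t\le1$. Assume $\eta t>1$. We show that the gradient can be small only near a few values of $f$, and then integrate around these values.

\emph{Step 1: a small weight forces $\ell_i$ close to an end of its range.} Let $\bar\ell_i\ge\frac2\beta\log2$ be the value of $\ell_i$ at $\pi_i=1$, and let $K=\max(4Q/\beta,2^{2+\beta})$. We claim that
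\begin{equation}\label{eq:ends}
\min(\ell_i,\bar\ell_i-\ell_i)\le KW_i(1-\pi_i)\le KW_i\sum_h(1-p_{i,h}).
\end{equation}
Put $x=(\pi_i/\pi_i(\theta_0))^\beta\le Q$. If $\pi_i\le1/2$, use $\ell_i\le2x/\beta$ and $W_i\ge x/Q$. If $\pi_i>1/2$, then $W_i\ge2^{-\beta}$. In that case $d\ell_i/d\log\pi_i\le2$ gives $\bar\ell_i-\ell_i\le2\log(1/\pi_i)\le4(1-\pi_i)$. This proves \eqref{eq:ends}.

Call a step $s<t$ \emph{quiet} if
\[
S_s\le S_\star:=\min\Big(\frac{\log2}{2\beta K\nf},\frac\lambda{2\nr}\Big),
\]
where the second entry is omitted if $\lambda=0$. Let $I_s=\{i:\ell_i(\theta_s)>\bar\ell_i/2\}$ and $v_s=\nf^{-1}\sum_{i\in I_s}\bar\ell_i$. At a quiet step, \eqref{eq:ends} puts each $\ell_i$ within $\bar\ell_i/4$ of $0$ or $\bar\ell_i$. Each retain token then has $p_{i,h}\ge1/2$, so that $-\log p_{i,h}\le2(1-p_{i,h})$. Adding these inequalities to \eqref{eq:ends}, with the coefficients that appear in $f$, we get
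\begin{equation}\label{eq:level}
|f_s-v_s|\le KS_s\le Kg_s/\gamma\qquad\text{at quiet steps.}
\end{equation}

\emph{Step 2: few levels are visited.} We have $\nf^{-1}\sum_i\|\nabla\ell_i(\theta_s)\|\le BS_s\le Bg_s/\gamma$. By Lemma~\ref{lem:weights}(c) and \eqref{eq:energy},
\[
\sum_{s<t}\sum_i|\ell_i(\theta_{s+1})-\ell_i(\theta_s)|\le\nf\Big(\frac B\gamma+\frac12\Big)\sum_{s<t}\eta g_s^2=O(\nf).
\]
If $I_s$ differs at two successive quiet steps, some $\ell_i$ has moved by at least $\bar\ell_i/2\ge\beta^{-1}\log2$ between them. So the set $\mathcal V$ of values of $v_s$ at quiet steps has $O(\nf)$ elements.

\emph{Step 3: summation.} Let $\xi=1/(\eta t)$. Steps with $g_s\le\xi$ have total length at most $1$. Steps that are not quiet have $g_s\ge\gamma S_\star$, so by \eqref{eq:energy} their total length is at most $2f_0/(\gamma S_\star)=O(\nf+\nr)$.

For any other step and any $y\in[f_{s+1},f_s]$, inequality \eqref{eq:level} and the Lipschitz bound give $|y-v_s|+\xi\le K'g_s$, where $K'=K/\gamma+AB/L+1$. By \eqref{eq:descent},
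\[
\eta g_s\le\frac{2(f_s-f_{s+1})}{g_s}\le2K'\int_{f_{s+1}}^{f_s}\frac{dy}{|y-v_s|+\xi}.
\]
The intervals of integration have disjoint interiors and lie in $[0,f_0]$. These steps therefore have total length at most
\[
2K'\sum_{v\in\mathcal V}\int_0^{f_0}\frac{dy}{|y-v|+\xi}\le4K'|\mathcal V|\log(1+f_0\eta t).
\]
Adding the three contributions proves the upper bound. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{pf:weights}

We use the identity $-\log p_{i,h}=\log(1+\sum_{k\ne y_{i,h}}e^{\pm m_{(i,h,k)}})$, with sign $+$ on the forget set and $-$ on the retain set. At $\theta_0$ it gives $p_{i,h}\ge(Ve^b)^{-1}$, so $\pi_i(\theta_0)^{-\beta}\le Q$.

(a) Before averaging over a batch, a forget example has total weight at most $HW_i\le2H$, and a retain example has total weight at most $\lambda H$. So $\sum_ea_e\le A\le M$, which also settles the case $s\le0$. Let $s>0$. If a forget example has a gap with $\Delta_e\ge s$, then $\pi_i\le e^{-m_e}\le e^{b-s}$, and so $HW_i\le2HQe^{\beta(b-s)}$. A retain example has at most $HV$ gaps, and each one with $\Delta_e\ge s$ has $p_{i,h}(k)\le e^{-m_e}\le e^{b-s}$. Averaging over the batches proves (a).

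(b) Each $\log p_{i,h}$ differs from its initial value by at most $D$. Thus $W_i\ge\min\{1,(\pi_i/\pi_i(\theta_0))^\beta\}\ge e^{-\beta HD}$. For any gap $e$ at the first position, $1-p_{i,1}\ge\sigma(m_e)\ge\frac12e^{-b-D}$. Multiply the two bounds, and average for the second claim.

(c) By the identity above, $\|\nabla\log p_{i,h}\|\le B$. The Hessian of $-\log p_{i,h}$ is a covariance matrix of vectors of norm at most $B$, plus a convex combination of $0$ and the matrices $\pm\nabla^2m_e$. Its norm is at most $2B^2$. Hence $\|\nabla\log\pi_i\|\le HB$ and $\|\nabla^2\log\pi_i\|\le2HB^2$. As a function of $\log\pi_i$, the loss $\ell_i$ has first derivative in $[0,2]$ and second derivative in $[0,\beta/2]$. So $\|\nabla^2\ell_i\|\le4HB^2+\beta H^2B^2/2$. The retain term adds at most $2\lambda HB^2$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}\label{pf:norm}

For $S\in\mathcal S$, let $\Pi_S$ be the orthogonal projection onto $S^\perp$. Put $\xi_0=0$ and $\xi_j=\frac12(\delta/(4B))^{r-j}$ for $1\le j\le r$. Then $\xi_j\le1/2$, and $2B\xi_j\le\delta\xi_{j+1}/2$ for $j<r$. Define
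\[
N(w)=\max_{S\in\mathcal S}\frac{\|\Pi_Sw\|}{\sqrt{1-\xi_{\dim S}^2}}.
\]
This is a maximum of seminorms, and the term $S=\{0\}$ equals $\|w\|$. So $N$ is a norm and $N\ge\|\cdot\|$.

By homogeneity we may assume $N(w)=1$. Let $S$ attain the maximum, and put $j=\dim S$, $v=\Pi_Sw$ and $q=v/\|v\|^2$. Since $\|v\|^2=1-\xi_j^2\ge3/4$, we have $\|q\|\le2$. Also $\ip qw=1$, and $\ip q{w'}\le\|\Pi_Sw'\|/\|v\|\le N(w')$ for all $w'$. Thus $q$ is a subgradient at $w$. From $\|w\|\le1$ we get $\|w-v\|\le\xi_j$.

Suppose $\ip q{z_e}>0$. Then $z_e\notin S$, so $S'=S+\R z_e$ belongs to $\mathcal S$ and has dimension $j+1$. The definition of $N$ gives $\|\Pi_{S'}w\|^2\le1-\xi_{j+1}^2$. By Pythagoras' theorem,
\[
\frac{\ip v{z_e}^2}{\|\Pi_Sz_e\|^2}=\|v\|^2-\|\Pi_{S'}w\|^2\ge\xi_{j+1}^2-\xi_j^2\ge(\xi_{j+1}-\xi_j)^2.
\]
Since $\ip v{z_e}>0$, $\|\Pi_Sz_e\|\ge\delta$ and $\delta\le B$, we conclude that
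\[
\ip{z_e}w\ge\delta(\xi_{j+1}-\xi_j)-B\xi_j\ge\delta\xi_{j+1}-2B\xi_j\ge\delta\xi_{j+1}/2\ge\delta\xi_1/2=\eps.
\]
This is the required implication. \qed

\subsection{Proof of Lemma~\ref{lem:loj}}\label{pf:loj}

We work in the real field expanded by restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded \citep{miller1994}. We use the following facts about it \citep{miller1994,vdd1996}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A definable subset of $\R$ is a finite union of points and intervals. A definable function on $(0,1)$ is $C^1$ and monotone near $0$. A definable family of nonempty sets has a definable selection.
\item (Piecewise uniform asymptotics.) For a definable function $\chi(K,s)$ there is a finite set $\Omega\subset\R$ such that, for each $K$, either $\chi(K,s)=0$ for all small $s>0$, or $\chi(K,s)\sim cs^\omega$ as $s\downarrow0$ for some $c\ne0$ and $\omega\in\Omega$.
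\end{enumerate}

Definability of objects involving $\theta$ refers to the coordinates $u_j=e^{\theta^{(j)}}$, where $\theta^{(j)}$ is the $j$th entry of $\theta$. Gradients are still taken in $\theta$. Each exponentiated logit is a positive constant times a product of real powers of the $u_j$. Therefore all token probabilities are definable, and so are $e^f$ and, by \eqref{eq:grad}, $\nabla f$. The function $e^{\|\theta\|_\infty}=\max_j\max(u_j,1/u_j)$ is also definable. Since the exponential restricted to $[0,1]$ is definable, the closed sets
\[
D_{K,s}=\{\theta:f(\theta)=v+s,\ \|\nabla f(\theta)\|\le Ks\},\qquad K>0,\ 0<s<1,
\]
form a definable family. Select definably a point $\theta(K,s)\in D_{K,s}$ of least sup norm, and put $\theta(K,s)=0$ if the set is empty. Call $K$ \emph{active} if $D_{K,s}\ne\emptyset$ for all small $s$. By (F1), if $K$ is not active then $D_{K,s}=\emptyset$ for all small $s$.

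By (F2), $u_j(K,s)\sim c_j(K)s^{\omega_j(K)}$, where the vector $\omega(K)$ ranges over a finite set. Hence $\theta(K,s)/\log s\to\omega(K)$. The function $s\,\partial_s\theta^{(j)}=s\,\partial_su_j/u_j$ is definable, so it has a limit in $[-\infty,\infty]$. By l'H\^opital's rule this limit is $\omega_j(K)$. For active $K$, differentiating $f(\theta(K,s))=v+s$ gives $1\le K\|s\,\partial_s\theta(K,s)\|$. Letting $s\downarrow0$,
\begin{equation}\label{eq:active}
K\|\omega(K)\|\ge1\qquad\text{for every active }K.
\end{equation}
Since $\omega(K)$ takes finitely many values, \eqref{eq:active} shows that some $K_0\in(0,1)$ is not active. This is the first inequality of the lemma, for any $c\le K_0$.

By \eqref{eq:active} and finiteness again, there is $c\in(0,K_0]$ with $\|\omega(K)\|_\infty\ge2c$ for every active $K$. Recall that $\theta(K,s)$ has least sup norm. So for every $K$, active or not, and all sufficiently small $s$, the set $D_{K,s}$ has no point with $\|\theta\|_\infty\le c\log(1/s)$. Consequently the definable function
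\[
\chi(s)=\min\Big(\frac1s,\ \inf\Big\{\frac{\|\nabla f(\theta)\|}s:f(\theta)=v+s,\ e^{\|\theta\|_\infty}\le s^{-c}\Big\}\Big),\qquad\inf\emptyset=\infty,
\]
tends to infinity as $s\downarrow0$. By (F2), there is $\alpha\in(0,1)$ with $\chi(s)\ge s^{-\alpha}$ for all small $s$. This is the second inequality. \qed

\end{document}
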